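\documentclass[11pt]{article}
\usepackage[UKenglish]{babel}
\usepackage[margin=28mm]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\M}{\mathcal M}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cE}{\mathcal E}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Sgn}{Sgn}
\DeclareMathOperator{\sgn}{sgn}

\title{Queueing with neighbours at the critical load:\\
a scaling limit in one dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
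We add service to the `queueing with neighbours' model of Shcherbakov and
Volkov. Servers are placed on $\Z$ or on a long ring, every empty queue
attracts batches of clients at a fixed rate, and a batch brings work both to
that queue and to its neighbours. Service times have finite variance and the
system starts empty. For symmetric nearest-neighbour interaction on $\Z$,
stability is lost when the servers are busy only three quarters of the time.
We prove that at this load the mean workload is asymptotic to $ct^{1/3}$, the
number of batches taken by a server does not obey the law of large numbers,
and the rescaled alternating workload converges to the unique solution of the
sign fast diffusion equation driven by space-time white noise. The results
extend, with a vector-valued equation, to every symmetric finite-range
interaction whose Fourier transform has a negative minimum attained at
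non-degenerate, non-resonant frequencies. This includes all symmetric
intervals.
\end{abstract}

\paragraph{Keywords} heavy traffic, inhibitory neural networks, interacting
particle systems, queueing, sign fast diffusion, total variation flow

\paragraph{AMS subject classification (MSC2020)} Primary 60K35, 60K25;
Secondary 60F17, 60H15

\section{Introduction}

Let $\M$ be either $\Z$ or the ring $\Z/M\Z$. A function on the ring will be
regarded as a periodic function on $\Z$. Let $U\subset\Z$ be a finite set with
$0\in U=-U$, and let $\sigma=(\sigma_j,\,j\in U)$ be a random vector with
non-negative components. At every site $x\in\M$ there is a server, whose
\emph{workload} $u_x(t)$ decreases at unit speed while it is positive. The
sites carry independent Poisson clocks of rate $z>0$. If the clock at $x$ rings
when $u_x=0$, then $x$ takes a batch of clients, and
\begin{equation}\label{dyn}
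u_{x+j}\ \longrightarrow\ u_{x+j}+\sigma_j,\qquad j\in U,
\end{equation}
with an independent copy of $\sigma$ for each batch. A ring at a busy server
has no effect. We write $\xi_x(t)$ for the number of batches taken by $x$ up to
time $t$, and $\bar u(t)=\E u_0(t)$. Throughout the paper $u(0)\equiv0$. The
process on $\Z$ is well defined, since in a bounded time interval long
stretches of silent clocks cut the line into finite pieces which do not
interact.

\citet{SVa} studied this allocation rule on a ring without service: a batch is
centred at a uniformly chosen shortest queue, and its other members go to the
adjacent queues. They found that one-sided interaction keeps the queue lengths
within a bounded distance of each other, while on an even ring the numbers
$\xi_x$ form a comb of Brownian amplitude. Under symmetric interaction the
process settles into a pattern in which, typically, some queues run away from
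the others. Related growth processes without service are studied in
\citet{SVb}, \citet{CMSV} and \citet{MS}. In \eqref{dyn}, too, each batch on a
ring is centred at a uniformly chosen shortest queue. The total arrival rate,
however, is proportional to the number of empty queues, as is usual in
adsorption models. We do not treat the version with a fixed total arrival rate.

Service competes with the formation of patterns. It wins when $z$ is small, and
it ceases to win at a value $z_c$ at which the servers are still idle for a
positive fraction of the time. Our aim is to describe the network at $z_c$ and
just below it. The answer differs from the reflected Brownian motions of
classical heavy-traffic theory. Take $U=\{-1,0,1\}$ and i.i.d.\ service times
of mean $1$ and variance $v$. We show that at $z=z_c$ the field
$N^{-1}(-1)^xu_x(N^3\tau)$, as a function of $r=x/N$, converges in the sense of
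distributions to the solution of
\begin{equation}\label{spde0}
\partial_\tau\Phi=\tfrac14\,\partial_r^2\sgn\Phi
+\tfrac12\sqrt{1+3v}\;\dot{\mathcal W},
\end{equation}
where $\dot{\mathcal W}$ is space-time white noise. This is the stochastic
\emph{sign fast diffusion} equation. The spatial primitive of $\Phi$ follows
the total variation flow driven by a Brownian sheet.

\citet{SVa} point out that their model resembles inhibitory neural networks.
Here the connection is exact. Add to $u_x$ the idle time that $x$ will spend
before taking its next batch. For $\sigma_0=0$ the result is the network of
\citet{Cot} with exponential resets. Ergodicity and transience of finite
networks of this kind were studied by \citet{Cot}, \citet{FRST} and
\citet{KMR}; see \citet{Gon} for more recent work. For a different infinite
lattice of queues, \citet{SBF} obtained a stability condition and the
stationary mean from quadratic rate conservation identities, and our
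Proposition~\ref{p:energy} is an identity of the same family. These papers are
mainly concerned with whether a network is stable. We know of no earlier
space-time scaling limit for such a network at its critical point.

Equations like \eqref{spde0} have been studied as continuum models of
self-organised criticality; see \citet{GT} and \citet{Ges}. The closest
derivation from a discrete system is due to \citet{BGN}. They obtain a
stochastic equation from a weakly driven Zhang sandpile. For the
Bak--Tang--Wiesenfeld sandpile, whose nonlinearity is bounded and discontinuous
like ours, they prove convergence in the absence of noise. In both cases the
share of mass moved by a toppling tends to zero in the limit. In
\eqref{spde0}, by contrast, the noise is present and the microscopic model is
fixed.

Our proof uses neither an invariant measure nor a monotone coupling. We pass to
the limit in one exact energy identity, and show that the resulting inequality
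forces the nonlinearity. The idea of characterising an evolution by a single
energy inequality goes back to \citet{BE}, and its use for passing to limits is
in the spirit of \citet{SS}. Uniqueness is proved by a localised form of the
usual monotonicity argument in $H^{-1}$.

\section{Results}

Put $a_j=\E\sigma_j$ and, for $\omega\in\R/2\pi\Z$,
\[
\hat\sigma(\omega)=\sum_{j\in U}\sigma_je^{i\omega j},\qquad
\hat a(\omega)=\E\hat\sigma(\omega),\qquad
S(\omega)=\E|\hat\sigma(\omega)|^2 .
\]
We always assume the following condition.
\begin{itemize}
\item[\bf(C1)] $\E\sigma_j^2<\infty$ and $a_j=a_{-j}$ for all $j$, and
$\theta_c:=-\min\hat a>0$.
\end{itemize}
Let $\cZ$ be the set of points where $\hat a$ attains its minimum. It is finite
and symmetric, and $0\notin\cZ$. The main results need two more conditions.
\begin{itemize}
\item[\bf(C2)] $D_k:=\hat a''(k)/2>0$ for every $k\in\cZ$ (non-degeneracy).
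\item[\bf(C3)] $k+k'+k''\ne0$ in $\R/2\pi\Z$ for all $k,k',k''\in\cZ$, not
necessarily distinct (non-resonance).
\end{itemize}
Define
\[
\theta=\frac1z,\qquad \lambda=\frac1{\theta+\hat a(0)},\qquad
z_c=\frac1{\theta_c},\qquad \lambda_c=\frac1{\theta_c+\hat a(0)} .
\]
We shall see in Section~\ref{s:mean} that $t^{-1}\int_0^t\bar u(s)\,ds$ is
bounded when $z<z_c$. We shall also see that, on $\Z$ and for $z\le z_c$, the
expected fraction of time for which a server is busy tends to
$\lambda\hat a(0)<1$. We call this number the \emph{load}.

\begin{theorem}\label{t:main}
Suppose that {\rm(C1)--(C3)} hold, $\M=\Z$ and $z=z_c$. Then there is a
constant $c\in(0,\infty)$ such that
\[
\lim_{t\to\infty}\frac{\bar u(t)}{t^{1/3}}=c .
\]
Moreover, $\xi_0(t)/(\lambda_ct)$ converges in distribution to a non-degenerate
random variable $\zeta$ of mean $1$, but does not converge in probability.
\end{theorem}

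This will follow from a limit theorem for the whole profile. Consider a
sequence of systems, indexed by $N$, with the same law of $\sigma$ and with
$z=z_N\le z_c$ such that
\begin{equation}\label{window}
N^2(\theta-\theta_c)\to\kappa\in[0,\infty).
\end{equation}
We suppose either that $\M=\Z$ for all $N$, in which case we put $L=\infty$, or
that $\M$ is a ring of size $M=M_N$ with
\begin{equation}\label{ring}
M/N\to L\in(0,\infty),\qquad e^{-ikM}\to\Theta_k\quad(k\in\cZ).
\end{equation}

The patterns which appear at $z_c$ are described by the real Euclidean space
\[
\cH=\{w\in\mathbb C^{\cZ}:\ w_{-k}=\overline{w_k}\},\qquad
w\cdot w'=\sum_{k\in\cZ}w_k\overline{w'_k}.
\]
Let $D$ be the diagonal operator on $\cH$ with entries $D_k$, and let
$e_x=(e^{-ikx})_{k\in\cZ}\in\cH$. Define
\[
\cK=\{w\in\cH:\ w\cdot e_x\le1\text{ for all }x\in\Z\},\qquad
h(\phi)=\max_{w\in\cK}\phi\cdot w,
\]
and let $\Sgn\phi$ be the set where the maximum is attained. The set $\cK$ is
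convex and contains a neighbourhood of $0$, so $h(\phi)>0$ for $\phi\ne0$. It
is also compact. Indeed, for $w\in\cK$ the sequence $w\cdot e_x$ has average
$0$, so its modulus has average at most $2$, and $|w_k|\le2$.

We follow two rescaled fields. The first is the workload,
\[
\Phi^N_\tau(\psi)=N^{-2}\sum_{x\in\Z}u_x(N^3\tau)\,\psi(x/N)\,e_x,
\]
where $\psi$ is a real test function in $C_c^\infty(\R)$. The second records
how the batches are shared. Put
\[
Y_x(t)=z\int_0^t1_{\{u_x(s)=0\}}\,ds,\qquad y_x(t)=Y_x(t)-\lambda t,
\]
so that $Y_x$ is the compensator of $\xi_x$. Let $\ell_k$, $k\in\cZ$, be the
Lagrange polynomials of degree $|\cZ|-1$ with $\ell_k(e^{ik'})=1_{\{k=k'\}}$,
and let $(\mathsf Ty)_x=y_{x+1}$. Define an $\cH$-valued field $W^N$ by
\[
W^N_k(\tau,x/N)=-\frac{e^{-ikx}}{\lambda N^3}
\bigl(\ell_k(\mathsf T)\,y(N^3\tau)\bigr)_x
\]
and by linear interpolation in space. Since $\sum_k\ell_k=1$, we have
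\begin{equation}\label{YW}
Y_x(N^3\tau)=\lambda N^3\bigl(\tau-W^N(\tau,x/N)\cdot e_x\bigr).
\end{equation}

The limiting noise is the centred $\cH$-valued Gaussian process
$B_\tau(\psi)$ with
\begin{equation}\label{cov}
\E\,B_{\tau,k}(\psi)\overline{B_{\tau',k'}(\varphi)}
=1_{\{k=k'\}}\,\lambda_cS(k)\,(\tau\wedge\tau')
\sum_{n\in\Z}\Theta_k^n\int_\R\psi(r+nL)\varphi(r)\,dr,
\end{equation}
where only the term $n=0$ is kept if $L=\infty$. We realise $B$ as a random
distribution. It is the spatial derivative of a Brownian sheet, extended by
$B_k(r+L)=\Theta_kB_k(r)$ when $L<\infty$. The limit equation is
\begin{equation}\label{spde}
\Phi=\lambda_c(D\partial_r^2-\kappa)W+B,\qquad
\partial_\tau W\in\Sgn\Phi,\qquad W(0,\cdot)=0 .
\end{equation}

To give it a meaning, fix a smooth even probability density $\eta$ supported in
$[-1,1]$. Put $\eta_\eps(r)=\eps^{-1}\eta(r/\eps)$, and write $f^\eps$ for the
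convolution of $f$ with $\eta_\eps$ in space. A \emph{solution} of \eqref{spde}
is a continuous field $W:[0,\infty)\times\R\to\cH$ with the following
properties, $\Phi$ being defined by the first relation in \eqref{spde}.
\begin{itemize}
\item[(i)] $W$ is adapted to a filtration in which $B$ is a Wiener process.
\item[(ii)] $W(0,\cdot)=0$, and $W(\tau',r)-W(\tau,r)\in(\tau'-\tau)\cK$ for
all $r$ and $\tau<\tau'$.
\item[(iii)] As $\eps\to0$, the \emph{defect}
$\delta^\eps:=h(\Phi^\eps)-\Phi^\eps\cdot\partial_\tau W^\eps$ tends to $0$ in
$L^1([0,T]\times[-K,K])$, in probability, for all $T$ and $K$.
\end{itemize}
By (ii) the defect is non-negative, and it vanishes exactly where
$\partial_\tau W^\eps\in\Sgn\Phi^\eps$.

\begin{theorem}\label{t:limit}
Suppose that {\rm(C1)--(C3)} and \eqref{window} hold, together with
\eqref{ring} in the case of rings. Then \eqref{spde} has a solution. It is
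pathwise unique, is adapted to $B$, and does not depend on $\eta$. For any test
functions $\psi_1,\dots,\psi_n$,
\[
\bigl(W^N,\Phi^N(\psi_1),\dots,\Phi^N(\psi_n)\bigr)\ \Longrightarrow\
\bigl(W,\Phi(\psi_1),\dots,\Phi(\psi_n)\bigr),
\]
with the locally uniform topology for $W^N$ and the Skorokhod topology for the
other coordinates. Moreover, for every $T>0$,
\begin{equation}\label{means}
\lim_{N\to\infty}N^{-4}\int_0^{N^3T}\bar u(t)\,dt
=\lim_{\eps\to0}\E\int_0^Th\bigl(\Phi^\eps(\tau,0)\bigr)\,d\tau\in(0,\infty).
\end{equation}
\end{theorem}

For intervals there are just two kinds of limit.

\begin{corollary}\label{c:interval}
Let $U=\{-b,\dots,b\}$, $b\ge1$, and let the $\sigma_j$ be i.i.d.\ with mean $1$
and variance $v<\infty$. Then {\rm(C1)--(C3)} hold, and $\cZ=\{\pm k_*\}$ for a
single $k_*\in(0,\pi]$.
\begin{itemize}
\item If $b=1$, then $k_*=\pi$, $z_c=1$, the critical load is $3/4$,
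$\cH=\R$, and $\Sgn$ is the usual sign. For $\kappa=0$ the limit equation is
\eqref{spde0}.
\item If $b\ge2$, then $k_*/\pi$ is irrational. Identifying $\cH$ with
$\mathbb C$ by $w\mapsto w_{k_*}$, we have $\Sgn\phi=\phi/(2|\phi|)$ for
$\phi\ne0$.
\end{itemize}
The constant in Theorem~\ref{t:main} is
\[
c=c_*\bigl(\lambda_cS(k_*)^2/D_{k_*}\bigr)^{1/3},\qquad
S(k_*)=\theta_c^2+(2b+1)v .
\]
The number $c_*$ and the law of $\zeta$ depend only on whether $b=1$ or
$b\ge2$.
\end{corollary}

For $b=1$ the parity of the ring survives in the limit: the boundary condition
is periodic for even $M$ and antiperiodic for odd $M$. On an even ring with
$\kappa=0$ the total mass of $\Phi$ is a Brownian motion, which recalls the
Brownian comb of \citet{SVa}.

The exponent has a simple explanation when $b=1$. In time $t$ the alternating
sum of the workloads over $n$ sites receives noise of order $\sqrt{tn}$. A
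server cannot take fewer than no batches, so the restoring force saturates, and
it can remove only an amount of order $t/n$. The two are comparable when $n$ is
of order $t^{1/3}$, and the workload per site is then of order $t^{1/3}$ too.
In the Appendix we find the order of growth of $\bar u(t)$ under (C1) alone.

\section{The mean workload}\label{s:mean}

In this section only (C1) is assumed, and $z\le z_c$. The letter $C$ denotes
finite constants which do not depend on $z$ or $M$.

For square-integrable fields $f,g$ whose joint law is translation invariant,
write $\ip fg=\E f_0g_0$. The spectral measure $\nu$ of $f$ is defined by
$\E f_xf_0=\int e^{i\omega x}\nu(d\omega)$. Let
\[
(Rf)_x=\theta f_x+\sum_{j\in U}a_jf_{x-j},\qquad
\hat R=\theta+\hat a\ge0 .
\]
The operator $R$ is symmetric for $\ip\cdot\cdot$, and
$\ip f{Rf}=\int\hat R\,d\nu$.

The work brought to $x$ up to time $t$ equals $\sum_ja_jY_{x-j}(t)+X_x(t)$,
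where $X_x$ is a square-integrable martingale. The work done at $x$ equals
$t-\theta Y_x(t)$. Since $R1=1/\lambda$, we obtain
\begin{equation}\label{basic}
u(t)=Ry(t)+X(t),\qquad |\dot y_x|\le z,\qquad
\E y_0(t)=\lambda\bar u(t).
\end{equation}
Distinct sites of $\M$ never take batches simultaneously. Hence the spectral
measure of $X(t)-X(s)$ has density
\begin{equation}\label{Xspec}
\E\bigl(Y_0(t)-Y_0(s)\bigr)\,S(\omega)\le C(t-s)
\end{equation}
with respect to the uniform probability measure $\mu$ on the frequencies of
$\M$. These form the whole circle if $\M=\Z$, and are the multiples of $2\pi/M$
otherwise.

\begin{proposition}\label{p:energy}
Let $0\le s<t$, and put $y=y(t)-y(s)$ and $X=X(t)-X(s)$. Then
\begin{equation}\label{energy}
\E\bigl[u_0(s)\bigl(Y_0(t)-Y_0(s)\bigr)\bigr]
+\lambda\int_s^t\bigl(\bar u(t')-\bar u(s)\bigr)dt'
+\tfrac12\ip y{Ry}+\ip Xy=0 .
\end{equation}
Consequently, for every $\gamma>0$,
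\begin{equation}\label{apriori}
\lambda\int_s^t\bigl(\bar u(t')-\bar u(s)\bigr)dt'+\tfrac14\ip y{Ry}
\le C\gamma(t-s)^2+C(t-s)\int\frac{d\mu}{\hat R+\gamma}.
\end{equation}
\end{proposition}

\begin{proof}
Write $\tilde y(t')=y(t')-y(s)$ and $\tilde X(t')=X(t')-X(s)$. The process
$Y_0$ grows only when $u_0=0$, and $dY_0=\lambda\,dt'+dy_0$. By \eqref{basic},
\[
0=\int_s^tu_0\,dY_0=u_0(s)\bigl(Y_0(t)-Y_0(s)\bigr)
+\lambda\int_s^t\bigl(u_0(t')-u_0(s)\bigr)dt'
+\int_s^t(R\tilde y+\tilde X)_0\,dy_0 .
\]
Take expectations. By the symmetry of $R$, the term containing $R\tilde y$
gives $\frac12\ip y{Ry}$. Since $\dot y_0$ is bounded and adapted, we have
$\E\tilde X_0(t')\dot y_0(t')=\E\tilde X_0(t)\dot y_0(t')$, so the term
containing $\tilde X$ gives $\ip Xy$. This proves \eqref{energy}.

The first term of \eqref{energy} is non-negative, and
\[
-\ip Xy\le\tfrac14\ip y{(R+\gamma)y}+\ip X{(R+\gamma)^{-1}X}.
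\]
Now \eqref{apriori} follows from $|y_0|\le z_c(t-s)$ and \eqref{Xspec}.
\end{proof}

If $z<z_c$, then $\hat R\ge\theta-\theta_c>0$. Taking $s=0$ and $\gamma\to0$ in
\eqref{apriori}, we see that $t^{-1}\int_0^t\bar u$ is bounded.

Let $2p$ be the largest order of a zero of $\theta_c+\hat a$, and put
\begin{equation}\label{alpha}
\alpha=\frac{2p-1}{4p-1}.
\end{equation}
Under (C2) we have $p=1$ and $\alpha=1/3$.

\begin{proposition}\label{p:holder}
If $\M=\Z$, then $\bar u(t)\le\bar u(s)+C\lambda^{-1}(t-s)^\alpha$ for all
$0\le s<t$.
\end{proposition}

\begin{proof}
We have $\hat R(\omega)\ge C^{-1}\operatorname{dist}(\omega,\cZ)^{2p}$, so the
last integral in \eqref{apriori} is at most $C\gamma^{-1+1/(2p)}$. The choice
$\gamma=(t-s)^{-2p/(4p-1)}$ gives
\begin{equation}\label{avg}
\int_s^t\bigl(\bar u(t')-\bar u(s)\bigr)dt'\le C\lambda^{-1}(t-s)^{1+\alpha}.
\end{equation}
The function $\bar u$ is continuous by \eqref{basic}. Fix $t$, and for
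$0<d\le t$ let $m(d)$ be the minimum of $\bar u$ on $[t-d,t]$, attained at
$s_*$ say. If $s_*\ge t-d/2$, then $m(d/2)=m(d)$. Otherwise \eqref{avg}, applied
on $[s_*,t]$, gives
\[
\tfrac d2\bigl(m(d/2)-m(d)\bigr)\le C\lambda^{-1}d^{1+\alpha}.
\]
In both cases $m(d/2)-m(d)\le2C\lambda^{-1}d^\alpha$. It remains to sum over
$d=2^{-n}(t-s)$, $n\ge0$.
\end{proof}

In particular $\bar u(t)=o(t)$ on $\Z$, so $\E Y_0(t)/t\to\lambda$ by
\eqref{basic}. The expected fraction of busy time therefore tends to
$1-\theta\lambda=\lambda\hat a(0)$.

\section{The limit equation}

In this section and the next we assume (C1)--(C3). A dot denotes
$\partial_\tau$, and $q=|\cZ|=\dim\cH$.

\begin{proposition}\label{p:span}
Let $W$ be a solution of \eqref{spde}. Let $\psi_1,\dots,\psi_q$ be non-zero
test functions with disjoint supports, all contained in an interval shorter
than $L$. Then for every $\tau>0$ the vectors
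$\Phi_\tau(\psi_1),\dots,\Phi_\tau(\psi_q)$ form a basis of $\cH$ with
probability $1$.
\end{proposition}

\begin{proof}
For $k\in\cZ$ we have $S(k)\ge\hat a(k)^2>0$. By \eqref{cov},
$(B(\psi_j))_{j\le q}$ is therefore a non-degenerate Brownian motion in
$\cH^q$. By (i) and (ii), the process $(\Phi(\psi_j))_{j\le q}$ differs from it
by a bounded adapted drift. Girsanov's theorem shows that its law at time
$\tau$ is absolutely continuous, and linearly dependent $q$-tuples have
Lebesgue measure zero.
\end{proof}

\begin{proposition}\label{p:unique}
Let $W_1$ and $W_2$ be solutions of \eqref{spde} on the same probability space
and with the same $B$. The filtrations in {\rm(i)} need not be the same. Then
$W_1=W_2$ with probability $1$.
\end{proposition}

\begin{proof}
Let $\Phi_1,\Phi_2$ and $\delta_1^\eps,\delta_2^\eps$ correspond to the two
solutions, and put $V=W_1-W_2$. We let $\eps\to0$ along a sequence for which
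the convergence in (iii) is almost sure, for both solutions and all $T,K$.
Since $\dot W_1^\eps$ and $\dot W_2^\eps$ lie in $\cK$, the definition of $h$
gives
\begin{equation}\label{mono}
\Phi_1^\eps\cdot\dot V^\eps\ge-\delta_1^\eps,\qquad
\Phi_2^\eps\cdot\dot V^\eps\le\delta_2^\eps .
\end{equation}
Subtracting, we find that
\[
\lambda_c\bigl(\kappa V^\eps-D\partial_r^2V^\eps\bigr)\cdot\dot V^\eps
\le\delta_1^\eps+\delta_2^\eps .
\]
Take a test function $\chi$ equal to $1$ on $[-K,K]$, and put
\[
H(\tau)=\int\chi^2\bigl(D\partial_rV^\eps\cdot\partial_rV^\eps
+\kappa|V^\eps|^2\bigr)dr,\qquad
\Delta_\eps=\frac1{\lambda_c}\int_0^T\!\!\int\chi^2
(\delta_1^\eps+\delta_2^\eps)\,dr\,d\tau .
\]
Multiply the last inequality by $\chi^2$ and integrate by parts. As
$|\dot V^\eps|$ is bounded by the diameter of $\cK$, for $\tau\le T$ we get
\[
\tfrac12H(\tau)\le\Delta_\eps
-2\int_0^\tau\!\!\int\chi\chi'\,D\partial_rV^\eps\cdot\dot V^\eps
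\le\Delta_\eps+CT\|\chi'\|_2\sup_{[0,T]}H^{1/2}.
\]
Hence $\sup_{[0,T]}H\le C(\Delta_\eps+T^2\|\chi'\|_2^2)$, where $C$ does not
depend on $\chi$ or $\eps$. Letting $\eps\to0$, we obtain for $\tau\le T$
\[
\frac1K\sup_{|r|\le K}|V(\tau,r)-V(\tau,0)|^2
+\kappa\int_{-K}^K|V(\tau,r)|^2dr\le CT^2\|\chi'\|_2^2 .
\]
On the line, $\|\chi'\|_2$ can be made arbitrarily small. Thus $V=V(\tau)$ does
not depend on $r$, and $\kappa V=0$. In particular $\Phi_1=\Phi_2=:\Phi$.

Now \eqref{mono} gives
$|\Phi^\eps\cdot\dot V|\le\delta_1^\eps+\delta_2^\eps$. Integrating against a
test function $\psi$ and letting $\eps\to0$, we see that
$\Phi_\tau(\psi)\cdot\dot V(\tau)=0$ for almost every $\tau$. By
Proposition~\ref{p:span} and Fubini's theorem, with probability $1$ we have
$\dot V(\tau)=0$ for almost every $\tau$. Since $V$ is Lipschitz and $V(0)=0$,
the proof is complete.
\end{proof}

\begin{corollary}\label{c:law}
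All solutions of \eqref{spde} give the same law to $(W,B)$, and the restriction
of $W$ to the time interval $[0,\tau]$ is a measurable function of the
restriction of $B$.
\end{corollary}

\begin{proof}
We use the Yamada--Watanabe argument. Given two solutions, realise them with
the same $B$, conditionally independently given $B$. They coincide by
Proposition~\ref{p:unique}, so their laws agree. Applying this to two copies of
one solution shows that $W$ is a function of $B$. By (i), the restriction of
$(W,B)$ to $[0,\tau]$ is independent of the later increments of $B$, and the
last assertion follows.
\end{proof}

\section{The rescaled process}

We now work under the assumptions of Theorem~\ref{t:limit}. Fix $T>0$.
Constants may depend on $T$ and on the test functions involved, but not on $N$.
Put
\[
A_N=N^{-4}\int_0^{N^3T}\bar u(t)\,dt,\qquad
\cE_N(\tau)=\lambda^{-2}N^{-4}\ip{y(N^3\tau)}{Ry(N^3\tau)} .
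\]
By (C2), we have $\int(\hat R+N^{-2})^{-1}d\mu\le CN$. For rings this uses
$M\ge N/C$. So \eqref{apriori}, with $s=0$ and $\gamma=N^{-2}$, yields
\begin{equation}\label{bounds}
A_N\le C,\qquad \cE_N(\tau)\le C\quad(\tau\le T).
\end{equation}
Define also the martingales
\[
B^N_\tau(\psi)=N^{-2}\sum_{x\in\Z}X_x(N^3\tau)\,\psi(x/N)\,e_x .
\]

We shall use the following consequence of the almost periodicity of $(e_x)$.
For every $\delta>0$ the set $\{x:|e_x-e_0|<\delta\}$ has bounded gaps. Hence,
for every $r\in\R$, there are integers $x_N$ with
\begin{equation}\label{recur}
x_N/N\to r,\qquad e^{ikx_N}\to1\quad(k\in\cZ).
\end{equation}

\begin{proposition}\label{p:tight}
For $\tau\le T$ and all $x$,
\begin{equation}\label{grad}
\E\bigl|W^N(\tau,(x+1)/N)-W^N(\tau,x/N)\bigr|^2\le CN^{-2}.
\end{equation}
The sequence $W^N$ is tight, and every limit point satisfies {\rm(ii)}.
\end{proposition}

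\begin{proof}
The $k$th component of the difference in \eqref{grad} has modulus
\[
(\lambda N^3)^{-1}\bigl|\bigl((\mathsf T-e^{ik})\,\ell_k(\mathsf T)\,
y(N^3\tau)\bigr)_x\bigr| .
\]
The function $(e^{i\omega}-e^{ik})\ell_k(e^{i\omega})$ vanishes on all of
$\cZ$. By (C2) its squared modulus is at most
$C(\theta_c+\hat a)\le C\hat R$. Thus \eqref{grad} follows from
\eqref{bounds}.

By \eqref{basic}, $W^N$ is Lipschitz in $\tau$ with a deterministic constant,
and $W^N(0,\cdot)=0$. By \eqref{grad},
$\E|W^N(\tau,r)-W^N(\tau,r')|^2\le C|r-r'|^2$. Kolmogorov's criterion gives
tightness for each fixed $\tau$, and the Lipschitz bound then gives tightness in
both variables.

Fix $r\in\R$ and $x\in\Z$, and take $x_N$ as in \eqref{recur}. Since
$Y_{x_N+x}$ is non-decreasing, \eqref{YW} shows that for $\tau<\tau'$
\[
\bigl(W^N(\tau',(x_N+x)/N)-W^N(\tau,(x_N+x)/N)\bigr)\cdot e_{x_N+x}
\le\tau'-\tau .
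\]
In the limit, $(W(\tau',r)-W(\tau,r))\cdot e_x\le\tau'-\tau$. By continuity this
holds for all $\tau,\tau',r,x$ simultaneously, which is (ii).
\end{proof}

Summation by parts and \eqref{grad} show that oscillating sums are negligible.
Namely, let $\omega\ne0$ in $\R/2\pi\Z$, let the functions $f_N$ be uniformly
bounded and uniformly Lipschitz, and let $x$ run over an interval of length
$O(N)$. Then
\begin{equation}\label{osc}
\E\Bigl|\frac1N\sum_xe^{i\omega x}f_N(x/N)\,W^N_k(\tau,x/N)\Bigr|=O(1/N),
\end{equation}
and the same is true without the factor $W^N_k$.

\begin{proposition}\label{p:noise}
Every subsequence has a further subsequence along which $(W^N,B^N,\Phi^N)$
converges in law to some $(W,B,\Phi)$, jointly for any finite set of test
functions. Here $B$ is the Gaussian process with covariance \eqref{cov},
property {\rm(i)} holds, and $\Phi=\lambda_c(D\partial_r^2-\kappa)W+B$. The law
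of $(W,B)$ is invariant under spatial translations.
\end{proposition}

\begin{proof}
Put $\psi^N_k(r)=\sum_ne^{-iknM}\psi(r+nM/N)$ on a ring, and $\psi_k^N=\psi$ on
$\Z$. A batch $\sigma$ taken at $x\in\M$ makes $B^N_k(\psi)$ jump by
\[
N^{-2}e^{-ikx}\bigl(\psi^N_k(x/N)\,\overline{\hat\sigma(k)}
+O(|\sigma|/N)\bigr),
\]
and only $O(N)$ sites contribute. The predictable covariation of
$B_k^N(\psi)$ and $\overline{B^N_{k'}(\varphi)}$ is therefore continuous, and at
time $\tau$ it equals
\[
\E\bigl[\overline{\hat\sigma(k)}\hat\sigma(k')\bigr]\,N^{-4}\sum_{x\in\M}
Y_x(N^3\tau)\,e^{i(k'-k)x}\,\psi_k^N(x/N)\overline{\varphi^N_{k'}(x/N)}+O(1/N).
\]
Substitute \eqref{YW}. The term containing $W^N_{k''}$ has frequency
$k'-k+k''$, which is non-zero by (C3), so it disappears by \eqref{osc}. The
term containing $\tau$ disappears unless $k=k'$. Thus the covariation converges
in probability to the right-hand side of \eqref{cov} with $\tau'=\tau$.

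For $\delta>0$, the expected sum of the squares of the jumps larger than
$\delta$, up to time $T$, is at most
$C\,\E[|\sigma|^2;\,|\sigma|>\delta N^2/C]$, which tends to $0$. The martingale
central limit theorem \citep[Theorem~7.1.4]{EK} now gives the joint convergence
of finitely many $B^N(\psi)$ to the corresponding $B(\psi)$.

Choose a subsequence along which $W^N$ and the $B^N(\psi)$ converge jointly, for
$\psi$ in a countable dense set. The convergence extends to all test functions,
since $\E\sup_{\tau\le T}|B^N_\tau(\psi)|^2\le C_K\|\psi\|_\infty^2$ for $\psi$
supported in $[-K,K]$. The same bound shows that the martingale property passes
to the limit. So the $B(\psi)$ are martingales in the filtration generated by
$(W,B)$, and (i) follows from L\'evy's characterisation of Brownian motion.

Next, $N^2\hat R(k)\to\kappa$, $\hat R'(k)=0$ and $\hat R''(k)=2D_k$ for
$k\in\cZ$. By Taylor's formula, $R$ maps the sequence $e^{-ikx}\psi(x/N)$ to
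\[
N^{-2}e^{-ikx}\bigl(\kappa\psi(x/N)-D_k\psi''(x/N)+o(1)\bigr),
\]
where the error is uniform and is supported on $O(N)$ sites. By \eqref{basic}
and \eqref{YW},
\[
\Phi^N_{\tau,k}(\psi)-B^N_{\tau,k}(\psi)
=\frac\lambda N\sum_{x\in\Z}\sum_{k'\in\cZ}e^{i(k'-k)x}\,W^N_{k'}(\tau,x/N)\,
(D_k\psi''-\kappa\psi)(x/N)+o(1).
\]
The terms with $k'\ne k$ disappear by \eqref{osc}. They do so uniformly in
$\tau\le T$, as they are uniformly Lipschitz in $\tau$. The remaining term is a
Riemann sum, and this identifies the limit of $\Phi^N$.

Finally, translating $(W^N,B^N)$ by $x/N$ has the same effect on its law as
multiplying the $k$th components by $e^{-ikx}$. Translation invariance of the
limit follows from \eqref{recur}.
\end{proof}

It remains to prove (iii). In the next two propositions we work along a
subsequence given by Proposition~\ref{p:noise}, and pass to the limit in the
last two terms of \eqref{energy}.

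\begin{proposition}\label{p:lsc}
For every $\eps>0$,
\[
\cE^\eps:=\E\bigl[D\partial_rW^\eps\cdot\partial_rW^\eps
+\kappa|W^\eps|^2\bigr](T,0)\le\liminf_{N\to\infty}\cE_N(T).
\]
\end{proposition}

\begin{proof}
Let $\nu_N$ be the spectral measure of $y(N^3T)/(\lambda N^3)$. Its total mass
is bounded, and $\cE_N(T)=N^2\int\hat R\,d\nu_N$. Let $\nu_{N,k}$ be the image
of $|\ell_k(e^{i\omega})|^2\nu_N(d\omega)$ under the map
$\omega\mapsto\rho=N(\omega-k)\in[-\pi N,\pi N)$. Then
\[
\E\,W_k^N(T,x/N)\overline{W_k^N(T,0)}=\int e^{i\rho x/N}\nu_{N,k}(d\rho),
\]
and $\int\rho^2\nu_{N,k}(d\rho)\le C$ by \eqref{grad}. The fields
$W^N(T,\cdot)$ are uniformly bounded and converge in law. It follows that
$\nu_{N,k}$ converges weakly to the spectral measure $\nu_k$ of $W_k(T,\cdot)$.

Fix $K$. For large $N$ the windows $|\omega-k|<K/N$, $k\in\cZ$, are disjoint.
On the $k$th window we have, uniformly,
$N^2\hat R=D_k\rho^2+\kappa+o(1)$ and $|\ell_k|^2=1+o(1)$. Since $\hat R\ge0$,
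\[
\liminf_{N\to\infty}\cE_N(T)\ge
\sum_{k\in\cZ}\int_{|\rho|<K}(D_k\rho^2+\kappa)\,\nu_k(d\rho).
\]
Let $K\to\infty$. The resulting sum is at least $\cE^\eps$, because convolution
with $\eta_\eps$ multiplies $\nu_k$ by a function not exceeding $1$.
\end{proof}

\begin{proposition}\label{p:cross}
Let $g_N(x)=N^{-1}\E\bigl[X_x(N^3T)\,e_x\cdot W^N(T,0)\bigr]$. Then
\begin{equation}\label{discrete}
A_N=g_N(0)-\tfrac\lambda2\,\cE_N(T).
\end{equation}
Moreover, there is a constant $C$ such that, for all $0<\eps<L/4$,
\[
\limsup_{N\to\infty}\,\bigl|g_N(0)-\E[B^\eps\cdot W^\eps](T,0)\bigr|
\le C\sqrt\eps .
\]
\end{proposition}

\begin{proof}
By \eqref{YW}, identity \eqref{discrete} is \eqref{energy} with $s=0$ and
$t=N^3T$, divided by $\lambda N^4$. In particular $g_N(0)$ is bounded, by
\eqref{bounds}.

We now omit the time arguments. Translation invariance and the definition of
$W^N$ give
\[
N^{-1}\E\bigl[X_x\,e_x\cdot W^N(x'/N)\bigr]=g_N(x-x').
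\]
Summing the differences $g_N(j+1)-g_N(j)$, we obtain for $x>0$
\[
g_N(x)-g_N(0)=N^{-1}\,\E\Bigl[\Bigl(\sum_{j=0}^{x-1}X_je_j\Bigr)\cdot
\bigl(W^N(-1/N)-W^N(0)\bigr)\Bigr].
\]
By \eqref{Xspec}, the sum over $j$ has second moment at most $CN^3x$, provided
that $x\le M$ in the case of a ring. Negative $x$ are treated in the same way.
Together with \eqref{grad} this gives
\begin{equation}\label{gholder}
|g_N(x)-g_N(0)|\le C\sqrt{|x|/N}.
\end{equation}
Since $W^N$ is bounded and $B^N_T(\eta_\eps)$ is bounded in $L^2$,
\[
\E[B^\eps\cdot W^\eps](T,0)=\lim_{N\to\infty}
N^{-2}\sum_{x,x'}\eta_\eps(x/N)\,\eta_\eps(x'/N)\,g_N(x-x').
\]
The weights in this sum are non-negative, have total $1+o(1)$, and vanish unless
$|x-x'|\le2\eps N$. So the assertion follows from \eqref{gholder}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:limit}]
Let $(W,B,\Phi)$ be a limit point as in Proposition~\ref{p:noise}. Multiply the
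relation $\Phi^\eps=\lambda_c(D\partial_r^2-\kappa)W^\eps+B^\eps$ by
$\dot W^\eps$, integrate over $[0,T]$ at $r=0$, and take expectations. The
process
\[
r\mapsto\int_0^TD\partial_rW^\eps\cdot\dot W^\eps\,d\tau
\]
is stationary and has a bounded derivative, so this derivative has mean zero.
Hence the terms containing $D$ and $\kappa$ give $-\lambda_c\cE^\eps/2$. By (i),
in the remaining term we may replace $B^\eps(\tau,0)$ by $B^\eps(T,0)$. Thus
\[
\E\int_0^T\Phi^\eps\cdot\dot W^\eps\,d\tau
=\E[B^\eps\cdot W^\eps](T,0)-\tfrac{\lambda_c}2\,\cE^\eps
\ge\limsup_{N\to\infty}A_N-C\sqrt\eps,
\]
by Propositions~\ref{p:lsc} and~\ref{p:cross}.

On the other hand, $h$ is sublinear, $h(e_x)\le1$, and workloads are
non-negative. Therefore
\[
h\bigl(\Phi^N_\tau(\eta_\eps)\bigr)\le
N^{-2}\sum_xu_x(N^3\tau)\,\eta_\eps(x/N).
\]
The integral over $[0,T]$ of the right-hand side has mean $(1+o(1))A_N$. Using
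Fatou's lemma, we arrive at
\begin{equation}\label{squeeze}
\limsup_{N\to\infty}A_N-C\sqrt\eps
\le\E\int_0^T\Phi^\eps\cdot\dot W^\eps\,d\tau
\le\E\int_0^Th(\Phi^\eps)\,d\tau
\le\liminf_{N\to\infty}A_N .
\end{equation}
It follows that $\E\int_0^T\delta^\eps(\tau,r)\,d\tau\le C\sqrt\eps$ for $r=0$,
and so for every $r$ by stationarity. This proves (iii), whichever $\eta$ was
chosen.

Thus every limit point is a solution of \eqref{spde}. Existence follows, and
Proposition~\ref{p:unique} and Corollary~\ref{c:law} give uniqueness,
adaptedness and the convergence of the whole sequence. Relation \eqref{squeeze}
now holds along the whole sequence and gives the equality in \eqref{means}. The
common value is finite by \eqref{bounds}. It is positive by the last inequality
in \eqref{squeeze}, since $\Phi^\eps(\tau,0)\ne0$ almost surely by
Proposition~\ref{p:span}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
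Apply Theorem~\ref{t:limit} to the constant sequence $\M=\Z$, $z=z_c$. Since
$\int_0^t\bar u$ is monotone in $t$, formula \eqref{means} with $T=1$ gives
$\int_0^t\bar u\sim\frac34ct^{4/3}$, where
\begin{equation}\label{const}
c=\frac43\lim_{\eps\to0}\E\int_0^1h\bigl(\Phi^\eps(\tau,0)\bigr)d\tau .
\end{equation}
By Proposition~\ref{p:holder}, for $0<\delta<1$,
\[
\frac1{\delta t}\int_t^{(1+\delta)t}\bar u-C(\delta t)^{1/3}\le\bar u(t)\le
\frac1{\delta t}\int_{(1-\delta)t}^t\bar u+C(\delta t)^{1/3}.
\]
Divide by $t^{1/3}$, let $t\to\infty$, and then let $\delta\to0$. This gives
$\bar u(t)\sim ct^{1/3}$.

The martingale $\xi_0-Y_0$ has variance at most $z_ct$, and $Y_0$ is Lipschitz.
So \eqref{YW} and Theorem~\ref{t:limit} show that $\xi_0(t)/(\lambda_ct)$
converges in law to
\[
\zeta=1-W(1,0)\cdot e_0 .
\]
As $Y_0(t)/t$ is bounded and its mean tends to $\lambda_c$, we have $\E\zeta=1$.
The same argument, applied at the site $x$ and at the times $N^3\tau$, shows that
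$1-\tau^{-1}W(\tau,0)\cdot e_x$ has the law of $\zeta$ for all $x$ and all
$\tau>0$.

Suppose that $\zeta=1$ almost surely. The vectors $e_x$ span $\cH$ and $W$ is
stationary in space, so $W\equiv0$ and $\Phi=B$. But $\E h(B^\eps(\tau,0))$ is
a positive multiple of $\sqrt{\tau/\eps}$, which contradicts \eqref{means}.
Hence $\zeta$ is non-degenerate.

If $\xi_0(t)/t$ converged in probability, then for every $\tau>0$ we would have
$\zeta=1-\tau^{-1}W(\tau,0)\cdot e_0$ almost surely. By Corollary~\ref{c:law},
$\zeta$ would be determined by the noise on arbitrarily short intervals
$[0,\tau]$. It would then be constant by the zero--one law, which is a
contradiction.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:interval}]
Put $n=2b+1$. Then $\hat a(\omega)=\sin(n\omega/2)/\sin(\omega/2)$ and
$S=\hat a^2+nv$. If $b=1$, then $\hat a=1+2\cos\omega$. So $\cZ=\{\pi\}$,
$\theta_c=1$, $\lambda_c=1/4$, $D_\pi=1$, $e_x=(-1)^x$ and $\cK=[-1,1]$, and
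(C1)--(C3) hold.

Let $b\ge2$. The function $\hat a$ is a polynomial of degree $b$ in
$\cos\omega$ with $b$ simple roots in $(-1,1)$. Its critical points in
$(0,\pi)$ therefore interlace with its zeros and are non-degenerate. At a
critical point $\omega\in(0,\pi]$ we have
\begin{equation}\label{crit}
n\cos(n\omega/2)=\hat a(\omega)\cos(\omega/2),\qquad\text{whence}\qquad
\hat a(\omega)^2=\frac{n^2}{1+(n^2-1)\sin^2(\omega/2)} .
\end{equation}
The last expression is strictly decreasing in $\omega$. The first critical point
$k_*$ lies in $(2\pi/n,4\pi/n)$, where $\hat a<0$. Hence $\cZ=\{\pm k_*\}$, and
(C1) and (C2) hold.

By \eqref{crit}, $\tan(nk_*/2)=n\tan(k_*/2)$. \citet{Cyr} proved that, if
$\rho\in(0,1)$ is rational and $\rho\ne1/2$, then no integer $n>1$ satisfies
$\tan(n\pi\rho)=n\tan(\pi\rho)$. So $k_*/\pi$ is irrational, and (C3) follows.
Moreover, $w\cdot e_x=2\operatorname{Re}(w_{k_*}e^{ik_*x})$, so $\cK$ is the
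disc $|w_{k_*}|\le1/2$. This gives the stated form of $\Sgn$.

Finally, let $L=\infty$ and $\kappa=0$. In both cases the equation reads
$\Phi=\beta\,\partial_r^2W+\gamma B_1$, where $\beta=\lambda_cD_{k_*}$,
$\gamma^2=\lambda_cS(k_*)$, and the law of $B_1$ does not involve any parameter.
Let $(W_1,\Phi_1)$ be obtained from $(W,\Phi)$ by
\[
W(\tau,r)=W_1(\tau,dr),\qquad \Phi(\tau,r)=\beta d^2\,\Phi_1(\tau,dr),\qquad
d=(\gamma/\beta)^{2/3}.
\]
By the scaling of white noise, $(W_1,\Phi_1)$ solves the same equation with
$\beta=\gamma=1$. By the proof of Corollary~\ref{c:law}, its law depends only
on $\cK$. Since $\beta d^2=(\lambda_cS(k_*)^2/D_{k_*})^{1/3}$, the remaining
assertions follow from \eqref{const} and the formula for $\zeta$.
\end{proof}

\section{Appendix}

Without (C2) and (C3) we do not identify a scaling limit, but we can still
determine the order of growth.

\begin{theorem}
Suppose that {\rm(C1)} holds, $\M=\Z$ and $z=z_c$, and let $\alpha$ be given by
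\eqref{alpha}. Then there is a constant $C$ such that
$C^{-1}t^\alpha\le\bar u(t)\le Ct^\alpha$ for all large $t$.
\end{theorem}

\begin{proof}
The upper bound is contained in Proposition~\ref{p:holder}. For the lower bound,
let $k$ be a zero of $\hat R$ of order $2p$. Take a non-zero test function
$\psi$ and put $f_x=e^{-ikx}\psi(x/n)$, with $n$ large. By Taylor's formula,
$\sum_x|(Rf)_x|\le Cn^{1-2p}$. Define
\[
I=\sum_xf_xX_x(t),\qquad J=\sum_xf_x\bigl(\xi_x(t)-Y_x(t)\bigr).
\]
By \eqref{basic},
\begin{equation}\label{lower}
Cn\,\bar u(t)\ge\E\Bigl|\sum_xf_xu_x(t)\Bigr|\ge\E|I|-Ctn^{1-2p}.
\end{equation}

Computing the covariation of the two martingales gives
\[
\E\,I\bar J=\E Y_0(t)\sum_x\overline{f_x}\,\bigl((Rf)_x-\theta_cf_x\bigr).
\]
Since $\E Y_0(t)\ge\lambda_ct$, we have $|\E I\bar J|\ge tn/C$ for large $n$.
Also $\E|I|^2\le Ctn$ by \eqref{Xspec}. The quadratic variation of $J$ is at
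most a constant times a Poisson variable of mean $O(tn)$. So
$\E|J|^4\le C(tn)^2$ for $t\ge1$, by the Burkholder--Davis--Gundy inequality.
H\"older's inequality
\[
|\E I\bar J|\le(\E|I|)^{1/2}(\E|I|^2)^{1/4}(\E|J|^4)^{1/4}
\]
now yields $\E|I|\ge\sqrt{tn}/C$.

Take $n=Kt^{1/(4p-1)}$, with $K$ so large that the last term in \eqref{lower} is
at most half of this lower bound. Then $\bar u(t)$ is at least a positive
multiple of $\sqrt{t/n}=K^{-1/2}t^\alpha$.
\end{proof}

For example, if $U=\{-2,\dots,2\}$, $a_{\pm1}=4$, $a_{\pm2}=1$ and $a_0<6$, then
$\theta_c+\hat a=4(1+\cos\omega)^2$, and the mean workload at $z_c$ is of order
$t^{3/7}$.

\end{document}
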